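# Distributed Dynamic Programming in Almost-Horizon Rounds and Almost-Linear Bits on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed dynamic programming for a finite discounted MDP whose states are partitioned among machines that communicate only along the dependency graph. Let $H=1/(1-\gamma)$, and let $b$ be the number of boundary values exchanged in one round of value iteration. Direct propagation uses about $H$ rounds, which is necessary on graphs of large diameter, and about $bH$ bits. We show that the factor $H$ in the bit cost can be removed with almost no loss in rounds. For every constant $c>0$, every dependency graph and $2^{-bH}\le\varepsilon\le1/2$, a randomized protocol computes the optimal values to uniform accuracy $\varepsilon$ in $O((bH)^cH\log(H/\varepsilon))$ rounds with $O((bH)^c\,b\log(H/\varepsilon))$ bits, summed over all links. Up to a factor $O((bH)^{2c})$, the bit bound is optimal among polynomial-round protocols when $\gamma\ge1/2$ and $\varepsilon\le1/27$. The result is information-theoretic: it assumes a known boundary pattern, shared randomness, synchronous rounds and unrestricted local computation.

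## 1. Introduction

When an offline dataset is divided among machines, a Bellman backup on one machine needs successor values stored on others. Shihab [1] showed that propagating these values directly uses the right number of rounds: on graphs of diameter at least
$$L_\varepsilon=\lfloor\log(1/2\varepsilon)/\log(1/\gamma)\rfloor,$$
every protocol needs $L_\varepsilon$ rounds.

The number of bits was left unresolved. Direct propagation resends all $b$ boundary values in every round. The lower bound of [1], for a path with $L$ links and $m$ values per link, is $mL=b$ bits. The gap is the whole horizon. Coarse quantization does not close it, because rounding errors accumulate over $H$ steps and maximization exploits them.

**Thesis.** Locality forces information to travel for many rounds, but it does not force that information to be resent. An MDP can be solved in almost the number of rounds of value iteration, with almost the traffic of a single iteration.

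**Our results.**

*(i) Simultaneous upper bound (Theorem 2).* On every dependency graph, $H\log(H/\varepsilon)$ rounds and $b\log(H/\varepsilon)$ total bits suffice simultaneously, up to a factor $O((bH)^c)$ for any fixed $c>0$ and $\varepsilon\ge2^{-bH}$. Transitions may be dense, and the numbers of actions and interior states are unrestricted.

*(ii) Bit lower bound (Proposition 1).* A counting argument shows that this bit cost is almost necessary for every boundary pattern.

*(iii) Two structural tools (Lemma 4 and Theorem 7).* A Bayesian posterior on $d$ real variables undergoes only about $d$ significant changes, even when change is measured relative to the current uncertainty. The Green's function of any discounted Markov chain is, on average, close to a low-rank matrix on the successors of each state.

**What this means.** Suppose $\gamma\ge1/2$, $\varepsilon\le1/27$, and the diameter is at least $L_\varepsilon$. Then one protocol almost attains the round and bit lower bounds together.

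**What we do not claim.** The protocol is obtained from a minimax argument and is not computationally efficient. We bound total traffic, not the load on one link in one round. We solve the empirical MDP and do not treat statistical error.

## 2. Related Work

**Distributed dynamic programming and reinforcement learning.** Distributed value iteration goes back to Bertsekas [2], and we use the model of [1]. One-round offline learning [3] and federated Q-learning [4] concern the communication needed to reach a statistical rate. Here the data are arbitrary and the accuracy can be exponentially fine.

**Communication complexity of optimization.** This subject was initiated by Tsitsiklis and Luo [5]. Ghadiri et al. [6] minimize a sum of convex functions on $d_k$ variables each with $\widetilde O(\sum_kd_k^2)$ bits on a shared blackboard. This is quadratic in each machine's boundary.

The closest near-linear result is that of Blikstad et al. [7]. They solve *deterministic* $N$-state MDPs with polynomially bounded integer weights, between two parties, using $O(N\log^2N)$ bits and about $N$ rounds. Their cutting planes are edges and so have short descriptions, which stochastic transitions lack. For a *fixed* policy, directed Laplacian sparsification [8] compresses the chain, but it does not handle the choice of actions.

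**Agreement protocols.** Aaronson [9] showed that Bayesian agents agree quickly. Agreement implies accuracy under additional conditions on their information [10]. We need relative-error agreement, and we derive accuracy from the Bellman inequalities under an arbitrary prior.

**Harmonic functions.** Theorem 7 is inspired by finite-dimensionality theorems for harmonic functions [11, 12] and by the entropy method of [13]. It assumes no reversibility or volume growth.

## 3. Problem Setup

### 3.1 MDP and boundary pattern

Consider a finite MDP with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and optimal value $V^\star$. In the offline setting this is the empirical MDP of the dataset. There are $M$ machines, and machine $k$ knows the rewards and transitions of its own states $\mathcal S_k$.

A *boundary pattern* consists of sets $\partial_{k\leftarrow k'}\subseteq\mathcal S_{k'}$ for $k\ne k'$. Every transition from $\mathcal S_k$ into $\mathcal S_{k'}$ lands in $\partial_{k\leftarrow k'}$. The dependency graph joins $k$ and $k'$ if either of their two sets is nonempty. Put
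$$b=\sum_{k\ne k'}|\partial_{k\leftarrow k'}|\ge1.$$
A *coordinate* is a pair $(s,k)$ with $s\in\partial_{k\leftarrow k'}$. Its *reader* is $k$ and its *owner* is $k'$. There are $b$ coordinates. We ignore isolated machines, so $M\le2b$.

### 3.2 Communication model

In each synchronous round a machine may send any message to each neighbor, or stay silent at no cost. A bit is counted once for every link it crosses. All machines know the pattern, $\gamma$ and $\varepsilon$. They share random coins and compute for free. An execution is $\varepsilon$-accurate if every machine outputs $V^\star$ on its own states to within $\varepsilon$.

For an affine function $f$, let $\|f\|$ be the sum of the absolute values of its coefficients, including the constant term. Logarithms are natural unless marked.

## 4. Bit Lower Bound

**Proposition 1.** Let $\gamma\ge1/2$ and $\varepsilon\le1/27$, and fix any boundary pattern. An $R$-round protocol that is $\varepsilon$-accurate with probability $2/3$ on every MDP with this pattern sends $\Omega(b\log(H/\varepsilon)/\log(2MR+1))$ bits in expectation on some such MDP.

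*Proof.* Let $N=\lfloor\gamma H/3\varepsilon\rfloor\ge9$. Make each boundary state absorbing, with a reward drawn independently and uniformly from $\{1/N,\dots,1\}$. For each of the $b_k$ states that machine $k$ reads, give $k$ a zero-reward state that steps to it. Accurate outputs at $k$ then determine those $b_k$ rewards.

Condition on the coins and on the input of $k$. Its output depends only on the received triples (neighbor, round, bit). So the probability that it is accurate after receiving at most $a$ bits is at most $(2MR+1)^aN^{-b_k}$. Hence, with probability at least $1/3$, it receives more than $b_k\log N/(2\log(2MR+1))$ bits. Sum over $k$. ∎

The round lower bound of [1] compares two indistinguishable instances, so it also applies to randomized protocols with success probability above $1/2$.

## 5. Simultaneous Upper Bound

**Theorem 2.** Fix $c>0$. For every boundary pattern, every $\gamma\in(0,1)$ and every $2^{-bH}\le\varepsilon\le1/2$, there is a protocol in the model of Section 3.2 that uses
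$$O\big((bH)^c\,H\log(H/\varepsilon)\big)\text{ rounds}\qquad\text{and}\qquad O\big((bH)^c\,b\log(H/\varepsilon)\big)\text{ bits}.$$
On every MDP with that pattern, it fails to be $\varepsilon$-accurate with probability at most $\min\{1/3,1/(bH)\}$. The implied constants depend only on $c$.

Throughout the proof, $h=\max\{7,\lceil7/c\rceil\}$, and $n$ is the larger of $\lceil bH\rceil$ and a sufficiently large integer depending on $h$. Constants in $O(\cdot)$ may depend on $h$. Every $n^{o(1)}$ denotes a function of $n$ and $h$ alone.

### 5.1 Reduction to constant accuracy under a prior

A *system* gives each coordinate $i$ a finite nonempty set of rows $(r,p)$, known to its owner. Here $p\ge0$, $\sum_jp_j\le\gamma$, and $p$ is supported on coordinates that this owner reads. The *solution* is the unique $Y$ with
$$Y_i=\max_{(r,p)}\,(r+p\cdot Y).$$
A *core instance* is a system whose entries are multiples of $n^{-3}$, with $|r|\le1$ and $\|Y\|_\infty\le1$. There are finitely many core instances.

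**Proposition 3.** For every prior on core instances there is a protocol with at most $Hn^c$ rounds and $bn^c$ bits in which, with probability at least $1-n^{-3}$, the owner of every $j$ learns $Y_j$ to within $1/8$.

*Proof of Theorem 2 from Proposition 3.* By the minimax theorem, one shared-randomness protocol has this guarantee on every core instance.

We first turn the MDP into a system. For a coordinate with state $s\in\mathcal S_k$ and a stationary deterministic policy on $\mathcal S_k$, run from $s$ until the time $\tau\in[1,\infty]$ at which the process leaves $\mathcal S_k$. Take the row
$$r=\mathbb E\sum_{t<\tau}\gamma^tr_t,\qquad p_{(s',k)}=\mathbb E[\gamma^\tau;\ s_\tau=s'].$$
The boundary values of $V^\star$ dominate every row, with equality for an optimal policy. They are therefore the solution $Y$.

Suppose the reader and owner of each $j$ share an estimate $u_j$, with $\|Y-u\|_\infty\le\rho$. Initially $u=0$ and $\rho=H$. Replacing each $r$ by $(r+p\cdot u-u_i)/2\rho$ gives a system with solution $(Y-u)/2\rho\in[-\frac12,\frac12]^b$.

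In this system all rows have $r\le1$. Rows with $r<-1$ are not tight and may be dropped. Rounding all entries down to multiples of $n^{-3}$ moves the solution by at most $H(b+1)n^{-3}$ and gives a core instance. Solve it, and let each owner send its answer to the reader, rounded to a multiple of $1/16$. The total error is at most $1/4$, so $\rho$ is halved.

After $\lceil\log_2(H/\varepsilon)\rceil\le3n$ such phases, each machine solves its local MDP with exit values accurate to $\varepsilon$. A union bound over the phases finishes the proof. ∎

### 5.2 A random hierarchy

We use the standard low-diameter decomposition [14]. For any $M$-vertex graph and $D\ge1$, there is a random partition in which vertices of one part are within graph distance $D$, and each edge is cut with probability $O(\log M/D)$.

Let $K=\lceil(H\log^2n)^{1/h}\rceil$, and draw such partitions for $D=K,\dots,K^h$. For $l\ge1$, let $\mathcal P_l$ be the common refinement of those with $D\ge K^l$. Let $\mathcal P_0$ consist of the single machines. We use the following notation.

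- $B_l$ is the set of coordinates whose reader and owner lie in different clusters of $\mathcal P_l$.
- For $C\in\mathcal P_l$, the *interface* $\partial C$ is the set of coordinates in $B_l$ read or owned in $C$.
- For $l<h$, $C^+\in\mathcal P_{l+1}$ is the parent of $C$.
- The *view* $V(C)$ is $\partial C$ if $l=0$, and otherwise the union of the children's interfaces. It contains $\partial C$.

By Markov's inequality, any fixed measure $x$ on coordinates satisfies, with probability at least $3/4$,
$$x(B_l)\le O(\log n)\,K^{-l}\,x(B_0)\quad\text{for all }l.\tag{1}$$

### 5.3 Algorithm

Fix the prior. Set $\beta=80\log n$ and $\theta=n^{-163}$. The machines will discuss the hidden vector
$$X_j=e^{-\beta(Y_j+1)}\in[n^{-160},1].$$
The exponential makes even a small chance of a low value visible in the mean.

Two further parameters, $\alpha=n^{-o(1)}$ and $d=n^{2/h+o(1)}$, are fixed in Sections 6 and 8. Let $\psi(u)=\min\{1,(u-1)_+\}$. A signed affine function $(f,\pm)$ *separates* a law $\pi'$ from a law $\pi$ if $\|f\|\le1/\theta$ and
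$$\pm\big(\mathbb E_{\pi'}\psi(f)-\mathbb E_\pi\psi(f)\big)>\alpha\big(\mathbb E_\pi|f|+\mathbb E_{\pi'}|f|+\theta\big).\tag{2}$$

> **Algorithm 1 (one run).**
>
> 1. Draw the hierarchy. Skip the run if (1) fails for counting measure.
> 2. Represent each cluster by an agent hosted on one of its machines. Each agent $C$ of level $l<h$ holds a conversation with $C^+$. An agent uses only its own conversations and, at level 0, its machine's input.
> 3. The two agents alternate turns of $K^{l+1}$ rounds. At the start of a turn, the speaker compares its posterior for $X$ with the *reference law*, which is the posterior given this conversation alone.
> 4. An *objection* is a pair $(f,\pm)$ that separates the speaker's posterior from the reference law. Here $f$ must involve at most $d$ coordinates, all in $\partial C$, with coefficients that are multiples of $\theta/(d+1)$. While an objection exists, the speaker appends the first one to the conversation and updates the reference law. It then appends an end marker and sends the batch along a shortest path. An empty batch is conveyed by silence.
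> 5. Stop after $R$ rounds, where $R$ is the least multiple of $2K^h$ above $Hn^{6/h}$.

Execute $O(\log n)$ independent runs in parallel. Write $\mathbb E_{C,t}$ for expectation under the posterior of agent $C$ in round $t$. The owner $k$ of coordinate $j$ outputs the maximum, over runs and rounds, of
$$\widehat Y_{j,t}=-1-\beta^{-1}\log\mathbb E_{k,t}X_j.\tag{3}$$

## 6. Stability of Posteriors

**Lemma 4.** Let $\alpha,\theta\in(0,1/2)$. Let $X\in[-1,1]^d$ be defined on a finite probability space with filtration $(\mathcal F_t)$, and let $\pi_t$ be its law given $\mathcal F_t$. Call $t$ a *jump* if some $(f,\pm)$ separates $\pi_t$ from $\pi_{t-1}$. Put $\Lambda=\log(d/\alpha\theta)$. There is $N_0=d(\Lambda/\alpha)^{O(1)}$ such that, for every integer $k\ge1$, at least $kN_0$ jumps occur with probability at most $2^{-k}$.

*Proof.* It suffices to bound the expected number of jumps by $N_0/2$. That bound also holds conditionally after any stopping time, so repeated use of Markov's inequality gives the tail.

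Choose an $\mathcal F_t$-measurable witness $f_t$ for each jump. Define its *size* as the least power of two
$$q\ge\mathbb E_{\pi_{t-1}}|f_t|+\mathbb E_{\pi_t}|f_t|+\theta.$$
There are $O(\Lambda)$ possible sizes, and we fix one. We will build a record of entropy about $dq$, on which most jumps of size $q$ reveal information about $\alpha^2q$.

*The record.* Let $\eta=\alpha/(C_0\sqrt\Lambda)$ for a large constant $C_0$. Let $a_t\in\mathbb R^{d+1}$ be the coefficient vector of $f_t$. Start with $\Sigma=\frac{\eta^2}{d+1}I$, and call a jump *new* if $a_t^\top\Sigma^{-1}a_t>1$.

At a new jump, add $a_ta_t^\top$ to $\Sigma$. Also record $Z_t$, an unbiased rounding of $f_t(X)$ to a neighboring multiple of $\eta$. The rounding uses fresh coins that exist only in the analysis.

Each new jump at least doubles $\det\Sigma$, as in the usual elliptical potential argument. After $u$ new jumps, $2^u\le(1+u/(\eta\theta)^2)^{d+1}$. So $u=O(d\Lambda)$.

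Given $\mathcal F_t$, the variable $Z_t$ takes $O(1/\eta\theta)$ values and is nonzero with probability at most $q/\eta$. Its conditional entropy is therefore $O(q\Lambda/\eta)$. Telescoping the entropy of $Z_{\le t}$ given $\mathcal F_t$ yields
$$\sum_tI(Z_{<t};\mathcal F_t\mid\mathcal F_{t-1})=O(dq\Lambda^2/\eta).\tag{4}$$

*The other jumps.* At a jump that is not new, put $c_s=a_s^\top\Sigma^{-1}a_t$ for each recorded $s$. Then
$$a_t=\sum_sc_sa_s+\tfrac{\eta^2}{d+1}\Sigma^{-1}a_t,\qquad\sum_sc_s^2+\tfrac{\eta^2}{d+1}\|\Sigma^{-1}a_t\|_2^2\le1.$$
Thus $\hat f=\sum_sc_sZ_s$ estimates $f_t(X)$ with bias at most $\eta$. For every value of $X$, Hoeffding's inequality gives $|\hat f-f_t(X)|\le\alpha/16$ except with probability $\alpha\theta/16$. On that good event,
$$|\psi(\hat f)-\psi(f_t)|\le\alpha|f_t|/8,$$
because both terms vanish unless $f_t>1/2$.

Hold $f_t$ and the $c_s$ fixed, and compare the laws of $Z_{<t}$ given $\mathcal F_t$ and given $\mathcal F_{t-1}$. By (2), the two means of $\psi(f_t)$ differ by more than $\alpha q/2$. So the two means of $\psi(\hat f)$ differ by at least $\alpha q/4$, and their sum is at most $2q$. By Lemma 10, the relative entropy between the two laws is at least $\alpha^2q/64$.

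By (4), the expected number of these jumps is $O(d\Lambda^2/\eta\alpha^2)$. Add the new jumps and sum over the sizes. ∎

Let $\Psi$ consist of the identity and the functions $u\mapsto(|u|-\tau)_+$ for $\tau\ge0$.

**Lemma 5.** Let $\delta=n^{-o(1)}$ with $\delta\le1$, and set $\alpha=\delta/(C_1\log n)$ for a large constant $C_1$. In each run, the following hold with probability at least $1-n^{-5}$.

(a) The conversation of every $C$ has at most $|\partial C|\,n^{o(1)}$ objections.

(b) For every $C$ of level $l<h$ and every $S\subseteq\partial C$ with $|S|\le d$, all but $K^{l+1}d^2n^{o(1)}$ rounds $t$ are *calm for $S$*. This means that for all affine $f$ on $S$ and all $\varphi\in\Psi$,
$$|\mathbb E_{C,t}\varphi(f)-\mathbb E_{C^+,t}\varphi(f)|\le\delta\,\mathbb E_{C^+,t}|f|+O(\theta)\|f\|.\tag{5}$$

*Proof.* After an objection, the reference law is an average of those speaker posteriors that would have produced it. Condition (2) is affine in $\pi'$, so the objection is a jump of the reference law. Lemma 4 in dimension $|\partial C|$ gives (a).

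For (b), call two laws *close* if every affine $f$ on $S$ with $\|f\|\le1/\theta$ satisfies
$$|\mathbb E_{\pi'}\psi(f)-\mathbb E_\pi\psi(f)|\le\alpha e(f)+5\theta,\qquad e(f)=\mathbb E_\pi|f|+\mathbb E_{\pi'}|f|.$$
Laws that admit no objection are close, as one sees by rounding the coefficients of $f$ toward zero.

For $\|f\|=1$ and $\tau\ge\theta$, the identity
$$(f-\tau)_+=\sum_{k\ge0}2^k\tau\,\psi(f/2^k\tau)$$
has $O(\log n)$ nonzero terms, of total weight at most 2. Replacing a smaller $\tau$ by $\theta$ costs at most $\theta$. Apply this to $\pm f$ and rescale. For close laws and $\varphi\in\Psi$, the means of $\varphi(f)$ then differ by at most
$$O(\alpha\log n)\,e(f)+O(\theta)\|f\|.$$
This includes $\varphi=|\cdot|$, so the bound composes along any chain of boundedly many close laws. It therefore suffices to connect the two posteriors by such a chain.

Consider three sequences of laws: the two agents' posteriors, indexed by rounds, and the reference law, indexed by symbols. In each sequence, set a new *anchor* whenever the current law can be separated on $S$ from the previous anchor. Apply Lemma 4 at these stopping times, and take a union bound over conversations and sets $S$. Each sequence then has at most $d^2n^{o(1)}$ anchors.

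Take a block of two turns in which no anchor changes. Throughout the block, each sequence is close to its anchor. Each agent is also close to the reference law just before its own end marker. So in every round of the block, a chain of at most eight close pairs connects the two posteriors. ∎

## 7. Local Low Rank of Green's Functions

Lemma 5 concerns few coordinates at a time, while a Bellman constraint may involve many. Sampling successors directly would leave errors that add up over $H$ steps. This section identifies a low-dimensional part that can be treated exactly.

Fix $\Lambda\ge1$. Call $(N,m,A)$ *admissible* if the following holds for every Markov chain $(W_t)$ whose transition matrix $B$ has all entries at least $e^{-\Lambda}$. There are random matrices $\Phi_1,\dots,\Phi_N$ of rank at most $m$ such that
$$\sum_{t=1}^N\mathbb E_u\big|B^{N-t}(W_t,z)-\Phi_t(W_t,z)\big|\le A\,B^N(u,z)\quad\text{for all }u,z.\tag{6}$$
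Here $\Phi_t$ must be a function of $W_0,\dots,W_{t-1}$ and of independent, finite-valued randomness.

**Lemma 6.**

(a) For $p\ge1$, the triple $(2^p,(p+1)4^p,44p\Lambda^2)$ is admissible.

(b) If $(N,m,A)$ and $(N',m',A')$ are admissible, so is $(NN',m+m',AA')$.

*Proof.* (a) Let $N=2^p$. For a step $t$ and $0\le l\le p$, let $(a_l,s_l]$ be the dyadic interval of length $2^l$ containing $t$. Define the events
$$\begin{aligned}F_l&:\ B^{s_l-t}(W_t,W_{s_l})>4B^{s_l-t+1}(W_{t-1},W_{s_l}),\\ E_l&:\ B^{N-s_l}(W_{s_l},W_N)>4B^{N-a_l}(W_{a_l},W_N).\end{aligned}$$
Call $t$ *good* if some $F_l$ fails and, for the first such $l$, $E_l$ fails too.

*Few steps are bad.* Condition on $W_0=u$ and $W_N=z$. A bad step satisfies $F_p$, or $E_0$, or $F_{l-1}\cap E_l$ for some $l\ge1$. By Lemma 11, each of the first two cases occurs at most $2\Lambda$ times in expectation.

For the third case, apply Lemma 11 to $B^{2^l}$. At most $2\Lambda$ intervals of length $2^l$ satisfy $E_l$, in expectation. Now condition also on the chain at all multiples of $2^{l-1}$, which determines those intervals. Each of their halves is a bridge, so it contains at most $2\Lambda$ steps satisfying $F_{l-1}$, in expectation. The expected number of bad steps is therefore at most $4\Lambda+8p\Lambda^2$.

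*Good steps factor.* Fix $W_0,\dots,W_{t-1}$, and put $\pi_l=B^{s_l-t+1}(W_{t-1},\cdot)$. Let $U_l(j,w)$ be the probability, given $W_t=j$, that $W_{s_l}=w$ and that $l$ is the first index at which $F_l$ fails. Then $U_l(j,w)\le4\pi_l(w)$.

Let $V_l(w,z)$ equal $B^{N-s_l}(w,z)$ when this is at most $4B^{N-a_l}(W_{a_l},z)$, and zero otherwise. By the Markov property,
$$\Pr(t\text{ good},\ W_N=z\mid W_0,\dots,W_{t-1},\ W_t=j)=\sum_l(U_lV_l)(j,z).$$

Estimate $U_lV_l$ by averaging $U_l(\cdot,w)V_l(w,\cdot)/\pi_l(w)$ over $N^2$ independent samples $w\sim\pi_l$. The estimate is unbiased and has rank at most $N^2$. Its expected error at $(j,z)$ is at most $16B^{N-a_l}(W_{a_l},z)/N$. Averaged over the past, this is $16B^N(u,z)/N$.

Let $\Phi_t$ be the sum of the $p+1$ estimates. Then (6) holds with $A=16(p+1)+4\Lambda+8p\Lambda^2\le44p\Lambda^2$.

(b) Write $t=(k-1)N+t_0$ with $1\le t_0\le N$. Let $\Phi'$ be the approximant for step $t_0$ of the chain restarted at time $(k-1)N$. Let $\Phi''$ be the approximant for step $k$ of the chain $(W_{jN})_j$, built with independent randomness. Define $\Phi_t$ by
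$$B^{NN'-t}-\Phi_t=(B^{N-t_0}-\Phi')(B^{N(N'-k)}-\Phi'').$$
Its rank is at most $m+m'$.

Condition on $\Phi''$ and on the chain up to time $(k-1)N$. The expected error, summed over $t_0$, is at most
$$A\sum_wB^N(W_{(k-1)N},w)\,\big|B^{N(N'-k)}-\Phi''\big|(w,z).$$
Take expectations and sum over $k$ to obtain $AA'B^{NN'}(u,z)$. ∎

**Theorem 7.** There are $m,Q_0=n^{o(1)}$ with the following property. Let $P\ge0$ be a matrix on at most $n$ states with row sums at most $\gamma$. Let $G=(I-P)^{-1}$, and let $x=\mu G$ for a subprobability vector $\mu$. Then there are finitely supported random matrices $\Phi_i$ of rank at most $m$ such that
$$\sum_{i,j}x_iP(i,j)\,\mathbb E|G(j,z)-\Phi_i(j,z)|\le Q_0x_z+n^{-3}\quad\text{for all }z.$$

*Proof.* Extend $P$ to a stochastic matrix $B_0$. From $i$, move to an absorbing copy $i^\dagger$ with probability $1-\gamma$, and send the remaining mass to a sink. Then
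$$HB_0^k(j,z^\dagger)=\sum_{t<k}P^t(j,z),$$
which lies between $G(j,z)-H\gamma^k$ and $G(j,z)$.

Let $B$ mix $B_0$ with the uniform kernel at rate $\xi=n^{-12}$, so that $\Lambda=O(\log n)$. Use Lemma 6(a) with $p=\lceil\sqrt{\log n}\rceil$, and compose it $O(\sqrt{\log n})$ times. This gives an admissible triple with $N\in[n^2,n^3]$ and $m,A=n^{o(1)}$.

Over $N$ steps, the path law of $B_0$ is at most twice that of $B$. Their powers up to $N$ differ entrywise by at most $N\xi$. So for the chain $B_0$ started from $\mu$,
$$\sum_{t\le N}\mathbb E\big|HB_0^{N-t}(W_t,z^\dagger)-H\Phi_t(W_t,z^\dagger)\big|\le2Ax_z+3AHN^2\xi.$$

Now $x_i=\sum_{t\ge1}\Pr(W_{t-1}=i)$. To define $\Phi_i$, pick a time $t$ and a past ending at $W_{t-1}=i$ in proportion to its probability. Use $H\Phi_t(\cdot,\cdot^\dagger)$ if $t\le N$, and zero otherwise. The two truncations add at most $H(N+H)\gamma^N$. The total additive error is below $n^{-3}$. ∎

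## 8. Agreement Implies Accuracy

Fix a core instance and one tight row for each coordinate. Their transition parts form a matrix $P$, which we regard as a killed Markov chain. Fix a starting coordinate $o$, and let $x_i$ be the expected number of visits to $i$. The total mass of $x$ is at most $H$.

Fix a hierarchy satisfying (1) for $x$. In particular,
$$x(B_h)=O(1/\log n)\le1.$$
All objects in this section exist only in the analysis.

### 8.1 Sparse tests

Let $P_l(i,\cdot)$ be the subprobability law of the next visit to $B_l$ from $i$. For $i\in B_l$, define the *slack*
$$s_i^l(y)=y_i-\sum_jP_l(i,j)y_j.$$
It is supported on the interface of the level-$l$ cluster containing the owner of $i$.

Cut the trajectory at its visits to $B_{l+1}$. Each piece stays in one cluster of $\mathcal P_{l+1}$. For $i\in B_l$, let $G_l(u,i)$ be the expected number of visits to $i$ in a piece that starts at $u\in B_{l+1}$. Let $G_l(*,i)$ be the same quantity for the initial piece, which may be empty. The Markov property and telescoping give
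$$x_i=G_l(*,i)+\sum_{u\in B_{l+1}}x_uG_l(u,i),\qquad\sum_iG_l(u,i)s_i^l=s_u^{l+1},\qquad\Big\|\sum_iG_l(*,i)s_i^l\Big\|\le2.\tag{7}$$

**Lemma 8.** There are $Q=n^{o(1)}$ and finite families $\mathcal G_l,\mathcal R_l$ of linear functionals, for $0\le l\le h$, with the properties below. Each functional is attached to a level-$l$ cluster and supported on its interface. The family $\mathcal R_l$ is partitioned into sets $\mathcal R(g)$, $g\in\mathcal G_l$, attached to the same cluster as $g$.

(a) Each $g\in\mathcal G_l$ is a positive multiple of some $s_i^l$, attached to the cluster owning $i$. The multiples for a given $i$ sum to $x_i$.

(b) Each $f\in\mathcal R(g)$, and also $g^\circ=g+\sum_{f\in\mathcal R(g)}f$, involves at most $Q$ coordinates. Moreover $\sum_{f\in\mathcal R_l}\|f\|\le Q\,x(B_l)$.

(c) If $f\in\mathcal R_l$ is attached to a child of $C$, then $f=\sum_{f'}c_{ff'}f'+\tilde f$. Here $f'$ ranges over members of $\mathcal G_l$ attached to children of $C$ and members of $\mathcal R_{l+1}$ attached to $C$, and $\tilde f$ is supported on $V(C)$. Also $\sum_f|c_{ff'}|\le Q$ for each $f'$, and $\sum_{f\in\mathcal R_l}\|\tilde f\|\le Q$.

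(d) If $g\in\mathcal G_{l+1}$ is attached to $C$, then $g=\sum_{g'}c_{gg'}g'$, over $g'\in\mathcal G_l$ attached to children of $C$. Here $c_{gg'}\ge0$ and $\sum_gc_{gg'}\le1$.

*Proof.* We construct, from the top down, lists of *items* $(a,i,\Pi)$. An item of level $l$ has a weight $a>0$, a coordinate $i\in B_l$ and a linear map $\Pi$. The vector $\Pi y$ depends on at most $m_l=(h-l)m$ coordinates in the support of $P_l(i,\cdot)$. It vanishes outside
$$\Omega_i=\{j:P_l(i,j)\ge n^{-3}\}.$$
The item contributes $g=as_i^l$, and $\mathcal R(g)$ consists of the nonzero functionals $aP_l(i,j)(y-\Pi y)_j$. At level $h$ the items are $(x_i,i,0)$ with $x_i>0$.

Take an item $(a,u,\Pi')$ of level $l+1$, attached to $C$. On $V(C)$, consider the chain whose row at $i$ is $P_l(i,\cdot)$ if $i$ is owned in $C$, and zero otherwise. Call the latter states *exits*. Let $\widehat G$ be its Green's function. Then $\widehat G(u,z)$ equals $G_l(u,z)$ at owned states and $P_{l+1}(u,z)$ at exits.

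On $V(C)$ we have $y=\widehat Gv+\widehat Gv'$, where
$$(v_z,v'_z)=\begin{cases}(s_z^l(y),\,0)&z\text{ owned in }C,\\ ((y-\Pi'y)_z,\,(\Pi'y)_z)&z\text{ an exit}.\end{cases}$$
As $y$ varies, $\widehat Gv'$ stays in a space of dimension at most $m_{l+1}$.

Apply Theorem 7 to this chain started at $u$. For each owned $i$, add the column space of $\Phi_i$ to that space. Apply Lemma 12 to the resulting space on $\Omega_i$, with weights $P_l(i,\cdot)$. Each outcome gives a map $\Pi$, and hence an item whose weight is $aG_l(u,i)$ times the probability of the outcome.

Treat the initial piece of the trajectory in the same way, with $a=1$, $\Pi'=0$ and the first-visit law on $B_l$ as its starting measure. Properties (a) and (d) follow from (7), and (b) follows from Lemma 12.

For (c), note that $I-\Pi$ annihilates $\widehat Gv'$ on $\Omega_i$. So for $j\in\Omega_i$,
$$(y-\Pi y)_j=\sum_z\big((I-\Pi)\widehat G\big)(j,z)\,v_z.$$
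Apply Lemma 12 to each column of $\widehat G$, and then Theorem 7. Over all such functionals descending from $(a,u,\Pi')$, the total absolute coefficient of $v_z$ is at most
$$a(m_l+1)\big(Q_0\widehat G(u,z)+n^{-3}\big).$$
There are three cases.

- If $z$ is owned and $x_z\ge n^{-2}$, these bounds sum over all parents to $n^{o(1)}x_z$. Here $x_zs_z^l$ is a sum of members of $\mathcal G_l$.
- If $z$ is an exit with $P_{l+1}(u,z)\ge n^{-3}$, the bound is $n^{o(1)}aP_{l+1}(u,z)$. Here $aP_{l+1}(u,z)v_z$ is zero or belongs to $\mathcal R_{l+1}$.
- Everything else goes into $\tilde f$: the remaining $z$, the exits of the initial piece, and the functionals with $j\notin\Omega_i$. These are multiples of slacks or single coordinates, with total coefficient $n^{o(1)}$. ∎

We next choose a scale $\lambda$ for each functional, by the Rubio de Francia iteration familiar from weighted inequalities. Let $Q_2=2h(h+1)Q^h$. Take the least nonnegative solution of
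$$\begin{aligned}\lambda_g&=\|g\|+\sum_{g'}c_{gg'}\lambda_{g'}+Q_2^{-1}\sum_{f\in\mathcal R(g)}\lambda_f&&(g\in\mathcal G_l,\ l<h),\\ \lambda_f&=\|f\|+\sum_{f'}|c_{ff'}|\lambda_{f'}&&(f\in\mathcal R_l,\ l\le h).\end{aligned}\tag{8}$$
The sums over $g'$ at level 0 and over $f'$ at level $h$ are empty.

To see that a solution exists, iterate from zero. Let $a=\sum\lambda_g$ and $a'=\sum\lambda_f$, and let $N\le n^{1+o(1)}$ be the total norm of all functionals. Every iterate satisfies
$$a\le h(N+a'/Q_2),\qquad a'\le(h+1)Q^h(N+a).$$
So the increasing iterates converge, and $\sum_g\lambda_g\le(2h+1)N\le n^2$.

Put $\kappa=n^{1/h}$ and $k_0=\lceil(2h\kappa Q_2\log n)^2\rceil$. For each $g$ of level below $h$, draw $f_1,\dots,f_{k_0}$ independently from $\mathcal R(g)$, with probabilities $\pi_f\propto\lambda_f$. Set
$$\hat g=g^\circ-\frac1{k_0}\sum_{r}\frac{f_r}{\pi_{f_r}},$$
with $\hat g=g$ if $\mathcal R(g)$ is empty. Then $\mathbb E\hat g=g$, and for every seminorm $|\cdot|$,
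$$\mathbb E|\hat g|\le|g|+2\sum_{f\in\mathcal R(g)}|f|.\tag{9}$$
The functional $\hat g$ involves at most $d:=\lceil(k_0+1)Q\rceil=n^{2/h+o(1)}$ coordinates. This fixes $d$.

### 8.2 The total slack is bounded

Suppose each cluster $C$ carries a law for $y\in\mathbb R^b$ such that

- $|y_j|\le n^{160}$ for all $j$;
- $\mathbb E_C|y_j|\le2$ for $j\in V(C)$;
- $s_i^0(y)\ge0$ almost surely under the law of the machine owning $i$.

The laws need not be marginals of any joint law. For $f$ attached to $C$, write $\mathbb E^-=\mathbb E_C$ and $\mathbb E^+=\mathbb E_{C^+}$. Define
$$\operatorname{disc}(f)=\sup_{\varphi\in\Psi}|\mathbb E^+\varphi(f)-\mathbb E^-\varphi(f)|,\qquad\operatorname{exc}(f)=\big(\operatorname{disc}(f)-\delta\,\mathbb E^+|f|\big)_+.$$

**Lemma 9.** For a suitable $\delta=n^{-o(1)}$ with $\delta\le1/(16h)$, the total slack $S=\sum_ix_i\mathbb E^-s_i^0$ is $O(1+\mathcal B)$, where
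$$\mathcal B=\sum_{l<h}\Big(\sum_{f\in\mathcal R_l}\operatorname{exc}(f)+\sum_{g\in\mathcal G_l}\mathbb E\operatorname{exc}(\hat g)\Big).$$

*Proof.* Let $\mathcal E$ be the same sum with $\operatorname{disc}$ in place of $\operatorname{exc}$.

*Means.* Since $\mathbb E\hat g=g$, we have $|\mathbb E^+g-\mathbb E^-g|\le\mathbb E\operatorname{disc}(\hat g)$. By (7),
$$\sum_{g\in\mathcal G_l}\mathbb E^+g\le\sum_{g\in\mathcal G_{l+1}}\mathbb E^-g+4.$$
At level $h$, the sum $\sum_g\mathbb E^-g$ is at most $4x(B_h)\le4$. Climbing the hierarchy gives
$$S\le4(h+1)+\mathcal E.\tag{10}$$

To bound $\mathcal E$ we must bound the sizes of the tests. For $\tau\ge0$, let
$$T_l^\pm(\tau)=\sum_{g\in\mathcal G_l}\mathbb E^\pm(|g|-\tau\lambda_g)_+,\qquad A_l^\pm(\tau)=\sum_{f\in\mathcal R_l}\mathbb E^\pm(|f|-\tau\lambda_f)_+.$$
Put $T=\sum_{l<h}T_l^+$ and $A=\sum_{l<h}(A_l^++A_l^-)$.

*Downward pass.* Lemma 8(c) and (8) give $A_l^+\le Q(T_l^++A_{l+1}^-+2)$. Also $A_l^-\le A_l^++\mathcal E$ for $l<h$, and $A_h^-\le2Q$. Therefore
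$$A(\tau)\le n^{o(1)}\big(T(\tau)+\mathcal E+1\big).\tag{11}$$

*Upward pass.* Let $0<\tau\le n^{160}$ and $\sigma=\tau/(2h\kappa)$. Fix $y$, and clip each $f(y)$ to $[-\tau\lambda_f,\tau\lambda_f]$. By (8), each clipped summand in $\hat g$ has absolute value at most $\tau Q_2\lambda_g$. Use Hoeffding's inequality for the clipped parts and the triangle inequality for the rest. Averaging over the samples,
$$\mathbb E(|\hat g-g|-\sigma\lambda_g)_+\le2\sum_{f\in\mathcal R(g)}(|f|-\tau\lambda_f)_++4\tau Q_2\lambda_ge^{-(\log n)^2/2}.$$
The last terms sum over $g$ to at most 1.

Now replace $g$ by $\hat g$ under $\mathbb E^+$, pass to $\mathbb E^-$, and replace $\hat g$ by $g$ again. For every $\tau'\ge0$ this gives
$$T_l^+(\tau'+2\sigma)\le T_l^-(\tau')+2A(\tau)+\mathcal E+2.$$
Lemma 8(d) and (8) give $T_{l+1}^-(\tau')\le T_l^+(\tau')$ for $l+1<h$. Nonnegativity of the slacks gives $T_0^-(0)=S$. Climbing the hierarchy once more,
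$$T(\tau/\kappa)=O\big(S+A(\tau)+\mathcal E+1\big).\tag{12}$$

*Closing the recursion.* We have $T(n^{160})=0$ and $T(0)\le T(n^{-2})+1$. Apply (11) and (12) in turn $162h$ times. The result is
$$T(0)+A(0)\le\Gamma(S+\mathcal E+1),$$
where $\Gamma=n^{o(1)}$ does not depend on $\delta$. We may assume $\Gamma\ge2h$.

By (9), $\mathcal E\le3\delta(T(0)+A(0))+\mathcal B$. With $\delta=1/(12\Gamma)$, this becomes
$$\mathcal E\le(S+\mathcal E+1)/4+\mathcal B.$$
Together with (10), it proves the lemma. ∎

### 8.3 Proof of Proposition 3

Use the $\delta$ of Lemma 9 in Lemma 5. Abort any conversation that exceeds the bound in Lemma 5(a). With high probability no abort occurs, so we may analyze the uninterrupted protocol.

**Cost.** The run lasts $R\le Hn^c$ rounds. An objection has $O(d\log n)$ bits. At level $l$ it crosses at most $K^{l+1}$ links, and the interfaces have total size $2|B_l|$. By (1), the total number of bits is at most
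$$n^{o(1)}d\sum_{l<h}|B_l|K^{l+1}\le b\,n^{3/h+o(1)}\le bn^c.$$

**The output is not too large.** Conditional Markov's inequality gives $\Pr(X_j>n^{10}\mathbb E_{k,t}X_j)\le n^{-10}$. By a union bound, with probability $1-O(n^{-5})$ all the estimates (3) are at most $Y_j+1/8$.

**The output is not too small.** With probability $1-O(n^{-4})$, Lemma 5 holds in every run, and each coordinate $o$ has a run satisfying (1) both for counting measure and for its measure $x$. Fix such an $o$, its run and a round $t$.

Let $X$ and $Y$ now denote the true values, and write $X'$ and $Y'$ for a sample from a posterior. Define
$$w_j=\max_{C:\,j\in V(C)}\log\frac{\mathbb E_{C,t}X'_j}{X_j}.$$
Let $\omega$ be the Snell envelope of $w$, that is, the solution of $\omega=\max\{w,P\omega\}$. Put $D=\omega-P\omega$. Then
$$0\le D\le\omega\le2\beta,\qquad\omega_o=\sum_ix_iD_i,\qquad Y_o-\widehat Y_{o,t}\le\omega_o/\beta.\tag{13}$$

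Normalize the sample by setting
$$\rho_j=e^{-\omega_j}X'_j/X_j,\qquad y_j=1-\rho_j.$$
Then $|y_j|\le n^{160}$. For $j\in V(C)$ we have $\mathbb E_{C,t}\rho_j\le1$, and hence $\mathbb E_{C,t}|y_j|\le2$.

Under the posterior of the owner of $i$, the sample $Y'$ dominates the true tight row at $i$. So $(Y-Y')_i\le(P(Y-Y'))_i$, which reads
$$\log\rho_i+D_i\le\sum_jP(i,j)\log\rho_j.$$
Apply Jensen's inequality, giving the killed mass the value $\rho=1$. This yields
$$s_i^0(y)\ge(e^{D_i}-1)\rho_i\ge D_i\rho_i\ge0.\tag{14}$$
The hypotheses of Lemma 9 therefore hold.

A linear functional $f$ of $y$ is an affine function of $X'$ with the same support and norm at most $2n^{160}\|f\|$. In a round that is calm for this support, (5) gives $\operatorname{exc}(f)=O(n^{-3})\|f\|$. In every round, $\operatorname{exc}(f)\le4\|f\|$.

The vector $y$ depends on $t$, but **the supports and the sampling probabilities of the tests do not**. So we may average Lemma 5(b) over the rounds. By Lemma 8(b), (9) and (1), the time average of $\mathcal B$ is at most
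$$n^{o(1)}\sum_{l<h}x(B_l)\Big(n^{-3}+\frac{K^{l+1}d^2}{R}\Big)\le n^{o(1)}\Big(n^{-2}+\frac{HKd^2}{R}\Big)=o(1).\tag{15}$$
The last step uses $Kd^2\le n^{5/h+o(1)}$.

Call $i$ *quiet* in round $t$ if $i\notin B_h$ and the round is calm for $\{i\}$ in every conversation whose interface contains $i$. There are at most two such conversations per level. The calculation in (15) shows that the other coordinates have time-averaged $x$-mass $O(1/\log n)$. Choose a round in which this mass is $O(1/\log n)$ and $\mathcal B=O(1)$.

Suppose $i$ is quiet and $D_i>0$. Then $\omega_i=w_i$, so $\mathbb E_{C,t}\rho_i=1$ for some $C$ with $i\in V(C)$. This cluster is connected to the owner of $i$ by at most $2h$ calm conversations. Each changes the mean of $\rho_i$ by at most $2\delta+O(n^{-3})$. So the owner's mean is at least $1/2$.

By (13), (14) and Lemma 9,
$$\omega_o\le2S+2\beta\cdot O(1/\log n)=O(1).$$
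Hence $Y_o-\widehat Y_{o,t}=O(1/\log n)\le1/8$. The total failure probability is below $n^{-3}$. This proves Proposition 3, and with it Theorem 2. ∎

## 9. Implications for Canonical Graph Families

Suppose every link carries $\Theta(m)$ boundary values. We suppress the factors $(bH)^c$ and $\log(H/\varepsilon)$. Both methods below use $H$ rounds.

| Dependency graph | Direct propagation (bits) | Theorem 2 (bits) |
|---|---|---|
| Path with $L$ links | $mLH$ | $mL$ |
| Tree, grid or bounded-degree expander on $M$ machines | $mMH$ | $mM$ |
| Complete graph on $M$ machines | $mM^2H$ | $mM^2$ |

The first row shows that the $mL$ bound of [1] is tight up to the suppressed factors, for every path length. None of the bounds pays for the diameter.

## 10. Discussion

**Why the diameter disappears.** Level $l$ communicates over distance $K^{l+1}$ but sees only about a $K^{-l}$ fraction of the coordinates, which controls the bits. It also sees only about a $K^{-l}$ fraction of the steps of an optimal trajectory, which offsets its longer turns and controls the rounds.

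**Where optimal control enters.** Every posterior sample of a machine dominates that machine's true optimal rows. One fixed Markov chain can therefore be used to analyze all samples. This property fails in two-player games, which the proof does not cover.

**Limitations.** The overhead is $(bH)^c$ for each fixed $c$, with a constant that we have not optimized. On small-diameter graphs, fewer rounds are possible by sending more bits. Polylogarithmic overhead, efficient local computation and optimal congestion on each link remain open.

## 11. Conclusion

With a known boundary pattern, shared randomness and unrestricted local computation, distributed dynamic programming needs little more than the rounds of value iteration and the bits of one iteration. This holds on every dependency graph. Up to an arbitrarily small power of $bH$, saving a factor of the horizon in bits costs nothing in rounds.

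## Appendix A. Auxiliary Lemmas

**Lemma 10.** For $g$ with values in $[0,1]$,
$$(\mathbb E_{\pi'}g-\mathbb E_\pi g)^2\le2(\mathbb E_{\pi'}g+\mathbb E_\pi g)\,\mathrm{KL}(\pi'\|\pi).$$

*Proof.* Write $\pi'-\pi=(\sqrt{\pi'}-\sqrt\pi)(\sqrt{\pi'}+\sqrt\pi)$. Apply Cauchy–Schwarz, then use $g^2\le g$ and $\|\sqrt{\pi'}-\sqrt\pi\|_2^2\le\mathrm{KL}(\pi'\|\pi)$. ∎

**Lemma 11.** Let $(W_t)$ have a transition matrix $B$ with all entries at least $e^{-\Lambda}$. Conditioned on $W_0=u$ and $W_N=z$, the expected number of $t\in\{1,\dots,N\}$ with $B^{N-t}(W_t,z)>4B^{N-t+1}(W_{t-1},z)$ is at most $2\Lambda$.

*Proof.* Let $r_t=B^{N-t}(W_t,z)/B^{N-t+1}(W_{t-1},z)$. The conditioned transition probability is $B(W_{t-1},W_t)\,r_t$, so $\mathbb E[1/r_t]\le1$. Also
$$\log r\ge1-1/r+\tfrac12\mathbf 1\{r>4\}.$$
Sum over $t$ and use $\sum_t\log r_t=-\log B^N(u,z)\le\Lambda$. ∎

**Lemma 12.** Let $p$ be a positive measure on a finite set, and let $\mathcal V$ be an $r$-dimensional space of functions on it. There is a finitely supported random linear projection $\Pi$ onto $\mathcal V$, with $\Pi y$ depending on $r$ values of $y$, such that
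$$\mathbb E\sum_jp_j|(y-\Pi y)_j|\le(r+1)\sum_jp_j|y_j-v_j|\quad\text{for all }y\text{ and all }v\in\mathcal V.$$
The functionals $f_j(y)=(y-\Pi y)_j$ also satisfy $\mathbb E\sum_jp_j\|f_j\|\le(r+1)\sum_jp_j$.

*Proof.* We use a variant of volume sampling [15]. Let the columns of $V$ be a basis of $\mathcal V$. Draw $J=(j_1,\dots,j_r)$ with probability proportional to $|\det V_J|\prod_kp_{j_k}$, and let $\Pi$ interpolate at $J$.

By Cramer's rule, with $j_0=j$,
$$(y-\Pi y)_j=\sum_{k=0}^r\pm y_{j_k}\frac{\det V_{(j_0,\dots,j_r)\setminus j_k}}{\det V_J}.$$
Take absolute values, multiply by $p_j$, sum over $j$ and average over $J$. By symmetry, each of the $r+1$ terms contributes at most $\sum_jp_j|y_j|$. Replacing $y$ by $y-v$ gives the first claim. The same termwise bound with $|y_j|=1$ gives the second. ∎
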